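# The Rarity of Neural Collapse Despite Its Large Solution Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training often finds deep neural collapse (DNC) even where it is suboptimal. For the deep linear unconstrained feature model with cross-entropy loss, Garrod and Keating suggested a reason: in wide networks, DNC solutions form a set of higher dimension than their low-rank competitors. We determine how much of DNC can be explained by volume. We consider all densities on parameter space that depend only on the cross-entropy and the layer norms, and do not increase with the cross-entropy. Throughout the range in which Garrod and Keating prove DNC suboptimal, we show that approximate DNC has probability exponentially small in the width, uniformly over these densities. The cause is a trade-off between the simplex geometry and within-class collapse, and we find its exact order. With $K$ classes and $L\ge2$ layers, the largest ratio of between-class to within-class variance that can typically accompany simplex logits is $1+\Theta_L((\log K/K)^{1-1/L})$. On this scale pure noise gives $1$ and DNC gives $\infty$. For $L=1$ there is no such restriction.

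## 1 Introduction

Neural collapse is the observation that the last-layer features of a trained classifier concentrate on their class means, and that these means form a regular simplex [1]. Its extension to earlier layers is called deep neural collapse (DNC). Both are commonly studied in the unconstrained feature model (UFM), where the features are free variables [2]. With one weight layer, collapse is globally optimal [3]. With several layers, weight decay favors low rank, and DNC is generally suboptimal [4, 5].

Gradient descent nevertheless finds DNC, and does so more often in wider networks. Garrod and Keating [5] offer an explanation based on the loss surface. At width $d$, the critical points with a given rank-$r$ logit matrix form a set of dimension $Lrd+O(1)$. The advantage of DNC in dimension therefore grows without bound, while its flatness is comparable to that of their low-rank solution [5, Theorems 5 and 6]. They argue heuristically that DNC persists because it is prevalent, and leave a rigorous connection open.

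Dimension, flatness and loss value are combined in one quantity, the volume that a structure occupies among low-loss parameters. We ask whether the dimension count can be strengthened to show that DNC occupies most of this volume, for some loss level, temperature or regularization. It cannot, and we quantify how much of DNC volume can produce. Specifically:

- We compute the volume exponent of each structure at a fixed loss level. The share of DNC is $e^{-\Omega(d^2)}$, even at levels far above the DNC loss.
- We allow the loss level, the temperature and the regularization of each layer to depend arbitrarily on the width. Approximate DNC still has probability $e^{-\Omega(d)}$, uniformly over all these choices.
- For many classes, we show that even weak alignment with the simplex is incompatible with even weak within-class collapse.
- We construct Gibbs distributions whose logits converge exactly to the simplex, and whose within-class collapse matches our upper bound up to a factor depending only on $L$.

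Volume can therefore select the simplex over its low-rank competitors. With many classes, it does so only when the features are almost pure noise.

### 1.1 Related work

**Neural collapse:** Súkeník et al. [4] proved that DNC is suboptimal for ReLU layers and squared loss. Garrod and Keating [5] treated cross-entropy, and we use their idea of comparing DNC with a low-rank matrix of equal margin. Garrod, Keating and Thrampoulidis [6] relate the low-rank optima to softmax codes. They also show that wide random initialization steers the early dynamics toward the simplex. Our results support an explanation of that kind by excluding one based on volume alone.

**Bayesian linear networks:** Li and Sompolinsky [7] studied the Gibbs distribution of deep linear networks under squared loss. Bassetti et al. [8] gave an exact representation by Wishart matrices and a large-deviation analysis at large width. Our reduction to fixed dimension (Lemma 2) is a variant of this technique. Entropies arising from parameter symmetries are studied in [9, 10].

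The closest work is by Gawade et al. [11]. For squared loss, they solve the stationarity equations among permutation-symmetric kernels, where the simplex geometry holds automatically. They find that within-class variability decays geometrically across layers, and the law in our Theorem 4 has the same form. Our question is whether the symmetric solution carries the probability mass. For cross-entropy, we show that it does when the compression per layer is small, and that it cannot otherwise.

**The volume hypothesis:** Chiang et al. [12] proposed that volume explains generalization. Alexander et al. [13] showed that this can fail in wide matrix factorization under standard priors. We study the geometry of the training features, and our upper bounds hold for all prior scales at once.

## 2 Background

There are $K\ge3$ classes with $n\ge2$ samples each, listed in class order. Let $N=Kn$, and let $y_j$ be the class of sample $j$. Unless stated otherwise, $L\ge2$. We write $\|\cdot\|$ for the Frobenius norm and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, and we set

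$$p=\frac2{L+1},\qquad \|Z\|_p^p=\sum_k\sigma_k(Z)^p .$$

**The deep linear UFM:** The parameters are $H_1\in\mathbb R^{d\times N}$, $W_1,\dots,W_{L-1}\in\mathbb R^{d\times d}$ and $W_L\in\mathbb R^{K\times d}$. The features are $H_l=W_{l-1}\cdots W_1H_1$, the logits are $Z=W_LH_L$, and the loss is

$$\mathcal L=g(Z)+\frac\lambda2\Big(\|H_1\|^2+\sum_{l=1}^L\|W_l\|^2\Big),\qquad g(Z)=\frac1N\sum_{j=1}^N\log\sum_{i=1}^Ke^{Z_{ij}-Z_{y_jj}} .$$

For $d\ge K$, the Schatten factorization formula [14] states that

$$\min\Big\{\|H_1\|^2+\sum_l\|W_l\|^2:\ W_L\cdots W_1H_1=Z\Big\}=(L+1)\|Z\|_p^p. \tag{1}$$

The least loss with logits $Z$ is therefore $\bar{\mathcal L}(Z)=g(Z)+\frac12(L+1)\lambda\|Z\|_p^p$. Let $\mathcal L^*=\min\bar{\mathcal L}$.

**Measuring collapse:** Let $S=I_K-\frac1K1_K1_K^T$ and $S_n=S\otimes1_n^T$. The between-class and within-class projections are $\Pi_B=S_n^TS_n/n$ and $\Pi_W=I_K\otimes(I_n-\frac1n1_n1_n^T)$.

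**Definition 1: Simplex alignment and variance ratio:** *For $1\le l\le L$, define*

$$\cos(Z)=\frac{\langle Z,S_n\rangle}{\|Z\|\,\|S_n\|},\qquad F_l=\frac{\|H_l\Pi_B\|^2/(K-1)}{\|H_l\Pi_W\|^2/(N-K)} .$$

A DNC solution has $\cos(Z)=1$ and $F_l=\infty$ for all $l$ [5]. Features with independent standard Gaussian entries have $F_l\to1$ as $d\to\infty$. The usual collapse metric, total within-class variance divided by total between-class variance, equals $(N-K)/((K-1)F_l)$.

**Margins:** The margins of $Z$ are the numbers $Z_{y_jj}-Z_{ij}$ with $i\ne y_j$. Their average is $m(Z)=\langle Z,S_n\rangle/(n(K-1))$. Put $\phi(\alpha)=g(\alpha S_n)=\log(1+(K-1)e^{-\alpha})$. Jensen's inequality and monotonicity give

$$\phi(m(Z))\le g(Z)\le\phi(\text{smallest margin of }Z). \tag{2}$$

**Low-rank solutions:** We measure the strength of the low-rank bias by

$$\Gamma=\min\{\|M\|_p^p:\ M\in\mathbb R^{K\times K},\ M_{jj}-M_{ij}\ge1\text{ for }i\ne j\},\qquad\gamma=\frac\Gamma{K-1}.$$

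Taking $M=S$ gives $\gamma\le1$. The construction of [5] is block diagonal, with $\lfloor K/2\rfloor$ blocks $\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$ and one further diagonal entry $1$ if $K$ is odd. It gives $\gamma<1$ whenever $2^p<2-1/\lfloor K/2\rfloor$. This holds for

$$K\ge4,\ L\ge3,\qquad\text{or}\qquad K\ge6,\ L=2, \tag{3}$$

which is the range of [5, Theorem 1].

## 3 The volume of deep neural collapse

As in [5, Theorem 5], the width grows while $K$, $L$ and $n$ stay fixed. Proofs are given in Appendix A.

### 3.1 A fixed loss level

The most direct meaning of prevalence is the share of a sublevel set that a structure occupies.

**Theorem 1:** *Fix $\lambda>0$ and $E>\mathcal L^*$. Let $G\subset\mathbb R^{K\times N}$ be open, with $\mathcal L_G=\inf_G\bar{\mathcal L}<E$. Then*

$$\lim_{d\to\infty}\frac1{d^2}\log\frac{\operatorname{Vol}\{\mathcal L\le E,\ Z\in G\}}{\operatorname{Vol}\{\mathcal L\le E\}}=-\frac{L-1}2\log\frac{E-\mathcal L^*}{E-\mathcal L_G}.$$

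Suppose that $\gamma<1$ and that $\lambda$ is small enough for $\mathcal L^*<\log K$. The minimizers of $\bar{\mathcal L}$ then form a compact set containing no matrix $\alpha S_n$ with $\alpha\ge0$. For $\kappa$ near $1$, the set $\{\cos(Z)>\kappa\}$ thus occupies a share $e^{-\Omega(d^2)}$ of every fixed sublevel set.

The reason is that about $(L-1)d^2$ weights have no effect on the output. A structure of lower loss leaves more of the budget $E$ for these weights. This gain outweighs a difference of $O(d)$ in dimension.

### 3.2 All loss levels and temperatures

Theorem 1 leaves room for DNC to dominate when the loss level grows with the width. We now treat all such possibilities together.

**Definition 2: Landscape distribution:** *A landscape distribution is a probability distribution on the parameters with a density of the form*

$$\Phi\big(g(Z),\|H_1\|,\|W_1\|,\dots,\|W_L\|\big),$$

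*where $\Phi\ge0$ is Borel and nonincreasing in its first argument.*

Examples include the uniform distribution on any sublevel set and the Gibbs distribution $\propto e^{-\mathcal L/T}$, with any weight decay in each layer. Another is the result of sampling centered Gaussian weights until $g$ falls below a threshold. The function $\Phi$ may depend on $d$ in any way.

**Theorem 2:** *Suppose $\gamma<1$, as holds in the range (3). Let $1\le l\le L$ and*

$$F>\big(1-\gamma^{(L+1)/(2L)}\big)^{-2l}.$$

*There are $\kappa<1$ and $c,C>0$ such that, for every width $d>N$ and every landscape distribution,*

$$\mathbb P\big(\cos(Z)\ge\kappa\ \text{ and }\ F_l\ge F\big)\le Ce^{-cd}.$$

The event contains a neighborhood of every DNC solution, at every scale. The threshold for $F$ does not depend on $n$. With many samples per class, simplex logits can therefore be typical only if the within-class variance far exceeds the between-class variance.

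### 3.3 Many classes

For large $K$, both conditions in Theorem 2 can be weakened considerably. Define

$$\varepsilon_K=\Big(\frac{\log K}K\Big)^{1-1/L}.$$

**Theorem 3:** *There is a constant $C_L$, depending only on $L$, with the following property. Let $\kappa,\delta\in(0,1]$ satisfy $\kappa^5\delta\ge C_L\varepsilon_K$. Then there are $c,C>0$ such that, for every width $d>N$ and every landscape distribution,*

$$\mathbb P\Big(\cos(Z)\ge\kappa\ \text{ and }\ \max_lF_l\ge1+\delta\Big)\le Ce^{-cd}.$$

Both $\kappa$ and $\delta$ may tend to zero as $K$ grows. A typical wide network then has logits nearly orthogonal to the simplex, or has nearly the variance ratio of noise in every layer.

### 3.4 What volume does explain

To show that Theorem 3 has the right order, we must prove that the simplex outweighs every competitor, with no assumption of symmetry. The main tool is the following lower bound on the cross-entropy.

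**Lemma 1:** *Let $L\ge1$, $\alpha\ge\log K$, and $h(t)=\min\{t,\ 4(L+1)(K/\log K)^{1-p}\,t^p\}$. Every $Z\in\mathbb R^{K\times N}$ satisfies*

$$g(Z)\ge\phi(\alpha)+\frac{\alpha}{e^\alpha+K-1}\sum_{k=1}^{K-1}\Big[1-h\Big(\frac{\sigma_k(Z)}{\alpha\sqrt n}\Big)\Big].$$

Equality holds at $Z=\alpha S_n$. With $h(t)=t$, the bound follows from the tangent plane to $g$ at that point. The truncation says that a very large singular value lowers the loss much less than the tangent plane allows.

**Theorem 4:** *Let $\alpha\ge\log K$ and $0<u\le c_L\varepsilon_K$, where $c_L=(8L(L+1))^{-1-1/L}$. Set*

$$\theta=\Big(\frac{n\alpha^2}{u(1+u)^L}\Big)^{1/(L+1)},\qquad\lambda=\frac{\alpha}{u\theta(e^\alpha+K-1)},\qquad T=\frac{\lambda\theta}d.$$

*Under the Gibbs distribution $\propto e^{-\mathcal L/T}$, as $d\to\infty$,*

$$Z\to\alpha S_n,\qquad H_l^TH_l\to\theta^l(I+u\Pi_B)^l,\qquad F_l\to(1+u)^l$$

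*in probability. For $L=1$, the same holds for every $u>0$.*

This confirms part of the proposal in [5]. When $dT/\lambda$ is large enough, volume overcomes the low-rank bias and selects the exact simplex, and the cross-entropy $\phi(\alpha)$ can be arbitrarily small.

To combine the bounds, let $F_l^*$ be the supremum of those $F$ for which some sequence of landscape distributions, one for each width, has $\cos(Z)\to1$ in probability and $\mathbb P(F_l\ge F)\to1$. Theorem 4, and Theorem 3 with $\kappa=\frac12$, give the following.

**Corollary 1:** *For $L=1$, $F_1^*=\infty$. For $L\ge2$, all $K\ge K_0(L)$, all $n\ge2$ and all $l\le L$,*

$$c_L\,\varepsilon_K\le F_l^*-1\le32\,C_L\,\varepsilon_K.$$

## 4 A numerical example

Our constant $C_L$ is crude, and Theorem 2 is the more useful bound at moderate $K$. Take $K=240$ and $L=3$, and let $M$ be the Gram matrix of the roots of $E_8$. Its diagonal entries are $2$, its other entries are at most $1$, and its nonzero eigenvalues are eight copies of $60$. Hence $\gamma\le8\sqrt{60}/239<0.26$, and Theorem 2 gives $F_3^*<24$.

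With $n=500$, simplex logits can then be typical only if the last-layer within-class variance is more than $20$ times the between-class variance. At DNC this ratio is zero.

## 5 Conclusion

The larger dimension of the DNC solution set does not make DNC prevalent by volume. Entropy can restore the simplex, but the noise needed to do so prevents within-class collapse. We determined the order of this trade-off and showed that it is caused by depth.

**Future work:** It would be interesting to know whether $(F_l^*-1)/\varepsilon_K$ converges, and whether the trade-off persists with ReLU layers.

**Limitations:** We treat linear layers and balanced classes. The constants $c$ and $C$, and the value of $\kappa$ in Theorem 2, come from compactness. They depend on $K$, $L$, $n$ and the thresholds, so we do not obtain an explicit width at which the bounds take effect. Our results do not bound basins of attraction, which depend on the optimizer and its initialization.

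## A Proofs

### A.1 Reduction to fixed dimension

A *reduced point* is a tuple $x=(A_1,\dots,A_L,B)$ with $A_l\in\mathbb R^{N\times N}$ and $B\in\mathbb R^{K\times N}$. It is a network of width $N$, with features $P_l=A_l\cdots A_1$ and logits $X=BP_L$.

**Lemma 2:** *Let $d>N$. Introduce matrices $V_l\in\mathbb R^{d\times(d-N)}$ for $l<L$, and $V_L\in\mathbb R^{K\times(d-N)}$. When integrating a nonnegative function of the logits, the feature Gram matrices and the layer norms, Lebesgue measure may be replaced by a constant multiple of*

$$\prod_l|\det A_l|^{d-N}\,dx\,dV,$$

*with the substitutions*

$$Z=X,\qquad H_l^TH_l=P_l^TP_l,\qquad\|H_1\|=\|A_1\|,$$

$$\|W_l\|^2=\|A_{l+1}\|^2+\|V_l\|^2\quad(l<L),\qquad\|W_L\|^2=\|B\|^2+\|V_L\|^2.$$

**Proof:** In polar coordinates $H=OQ^{1/2}$, Lebesgue measure on $\mathbb R^{d\times N}$ is proportional to $(\det Q)^{(d-N-1)/2}dQ\,dO$, where $dO$ is the invariant measure on orthonormal $N$-frames [15, Theorem 2.1.14]. Comparing with the case $d=N$ shows that it is proportional to the image of $|\det A|^{d-N}dA\,dO$ under $(O,A)\mapsto OA$.

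Write $H_1=O_1A_1$ in this way. Given $O_l$, complete it to an orthogonal matrix $[O_l,O_l^\perp]$. The map $W_l\mapsto(W_lO_l,W_lO_l^\perp)$ is a linear isometry. Put $V_l=W_lO_l^\perp$, write $W_lO_l=O_{l+1}A_{l+1}$ for $l<L$, and put $B=W_LO_L$. Then $H_l=O_lP_l$, and the frames integrate out. ∎

For invertible $A_l$, define

$$\Psi(x)=\tfrac12\|B\|^2+\sum_l\Big(\tfrac12\|A_l\|^2-\tfrac N2-\log|\det A_l|\Big),$$

and set $\Psi=\infty$ otherwise. Write $A_{L+1}=B$. For symmetric $Y$ and $l\le L$, the curve

$$(A_l,A_{l+1})\mapsto(e^{\tau Y}A_l,\ A_{l+1}e^{-\tau Y}) \tag{4}$$

preserves $X$. We call $x$ *balanced* if $\Psi(x)<\infty$ and $\Psi$ is stationary at $x$ along all these curves.

**Lemma 3:** *Let $x$ be balanced. Let $Q=A_1^TA_1$, and let $u_1\ge\dots\ge u_K\ge0$ be the eigenvalues of $BB^T$. Then*

$$P_l^TP_l=Q^l,\qquad X^TX=Q^{L+1}-Q^L,\qquad\sigma_k(X)^2=u_k(1+u_k)^L,$$

*and $Q$ has eigenvalues $1+u_1,\dots,1+u_K,1,\dots,1$. Moreover,*

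$$\Psi(x)=\frac12\sum_k\big[(L+1)u_k-L\log(1+u_k)\big],$$

$$F_l-1\le\frac1{K-1}\sum_k\big[(1+u_k)^l-1\big]\le\frac{L\|X\|^2}{K-1}. \tag{5}$$

**Proof:** Differentiating along (4) gives $A_{l+1}^TA_{l+1}=A_lA_l^T$ for $l<L$, and $B^TB=A_LA_L^T-I$. Every $A_l^TA_l$ therefore has the spectrum of $I+B^TB$. By induction, $A_lA_l^TP_l=P_lQ$, and the stated identities follow.

Since $Q\succeq I$, we have $\operatorname{tr}(Q^l\Pi_W)\ge N-K$ and $\operatorname{tr}(Q^l\Pi_B)\le K-1+\operatorname{tr}(Q^l-I)$. Together with $(1+u)^l-1\le Lu(1+u)^L$, this gives (5). ∎

### A.2 Proof of Theorem 1

Let $\mathcal L_N(x)$ be the loss of the width-$N$ network $x$. In the coordinates of Lemma 2, $\mathcal L=\mathcal L_N(x)+\frac\lambda2\sum_l\|V_l\|^2$. The matrices $V_l$ have $D=((L-1)d+K)(d-N)$ entries in total. Integrating them over a ball gives

$$\operatorname{Vol}\{\mathcal L\le E,\ Z\in G\}=c_d\int_{X\in G}(E-\mathcal L_N(x))_+^{D/2}\prod_l|\det A_l|^{d-N}dx,$$

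where $c_d$ does not depend on $G$. By (1), the infimum of $\mathcal L_N$ over $\{X\in G\}$ is $\mathcal L_G$.

The integrand is supported in a bounded set independent of $d$, so the integral is at most $(E-\mathcal L_G)^{D/2}e^{O(d)}$. For small $\epsilon>0$, the open set $\{X\in G,\ \mathcal L_N<\mathcal L_G+\epsilon\}$ contains a closed ball on which all $A_l$ are invertible. The integral is thus at least $(E-\mathcal L_G-\epsilon)^{D/2}e^{-O(d)}$.

Apply both bounds also to $G=\mathbb R^{K\times N}$, divide, and use $D/d^2\to L-1$. Letting $\epsilon\to0$ completes the proof. ∎

### A.3 A comparison principle

Define the compact space

$$\mathcal X=\{x:\ \|A_l\|^2=N\text{ for }l\le L,\ \|B\|\le1\}$$

and the continuous function $J:\mathcal X\to[0,\infty]$,

$$J(x)=-\sum_{l=1}^L\log|\det A_l|-\frac K2\log(1-\|B\|^2).$$

Say that $x'$ *beats* $x$ if $J(x')<J(x)$ and at least one of the following holds:

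- each margin of $X'$ strictly exceeds the corresponding margin of $X$;
- every margin of $X'$ strictly exceeds $m(X)$.

In both cases $g(aX')\le g(aX)$ for all $a>0$, using (2) in the second case. The relation is open in $\mathcal X^2$, so the set $\mathcal O$ of unbeaten points is compact.

In the coordinates of Lemma 2, replace $A_l$ by $\sqrt NA_l/\|A_l\|$ and $B$ by $B/\|W_L\|$. A landscape distribution then gives a random point $x\in\mathcal X$ with the same alignment and variance ratios as the network.

**Lemma 4:** *Let $\mathcal A\subset\mathcal X$ be compact and disjoint from $\mathcal O$. There are $c,C>0$ such that $\mathbb P(x\in\mathcal A)\le Ce^{-cd}$ for every $d>N$ and every landscape distribution.*

**Proof:** Condition on the original norms of the $A_l$, on $V_1,\dots,V_{L-1}$, and on $\|W_L\|$. This fixes all layer norms, and $Z=aX$ for a fixed $a>0$.

Under the uniform measure on the unit sphere of $\mathbb R^{Kd}$, a block $B$ of $KN$ coordinates has density proportional to $(1-\|B\|^2)^{K(d-N)/2-1}$. By Lemma 2, the conditional law of $x$ is therefore proportional to

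$$\Phi_0(g(aX))\,e^{-(d-N-1)J(x)}\,d\nu(x),\qquad d\nu=(1-\|B\|^2)^{K/2-1}\prod_l|\det A_l|\,dx.$$

Here $\Phi_0$ is nonincreasing, and $dx$ is the product of the surface measures for the $A_l$ and Lebesgue measure for $B$. The measure $\nu$ is finite, has full support, and does not depend on $d$.

Each point of $\mathcal A$ has a neighborhood $\mathcal U$, a nonempty open set $\mathcal V$ and a number $c>0$ such that every point of $\mathcal V$ beats every point of $\mathcal U$, and $\sup_{\mathcal V}J+c\le\inf_{\mathcal U}J$. The factor $\Phi_0(g(aX))$ is at least as large anywhere on $\mathcal V$ as anywhere on $\mathcal U$. The conditional probabilities thus satisfy

$$\mathbb P(\mathcal U)\le e^{-c(d-N-1)}\frac{\nu(\mathcal U)}{\nu(\mathcal V)}\mathbb P(\mathcal V).$$

Cover $\mathcal A$ by finitely many such sets $\mathcal U$. The cover does not depend on $d$, $a$ or $\Phi_0$. Summing, and averaging over the conditioning, proves the lemma. ∎

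We next construct low-rank competitors. For $t,b\in(0,1)$, put

$$j(t,b)=-LN\log(1-t)-K\log(1-b).$$

**Lemma 5:** *For all $t,b\in(0,1)$ there is $x'\in\mathcal X$ with $2J(x')\le j(t,b)$ whose margins are all at least $\beta'/\sqrt n$, where $\beta'=(b(tN)^L/\Gamma^{L+1})^{1/2}$.*

**Proof:** Let $M$ attain $\Gamma$. The matrix $M_n=M\otimes1_n^T/\sqrt n$ has the same singular values as $M$. Take every $A_l'$ equal to

$$A=\Big((1-t)I+\frac{tN}\Gamma(M_n^TM_n)^{p/2}\Big)^{1/2},\qquad\text{and take}\qquad B'=\beta'M_nA^{-L}.$$

Then $\|A\|^2=N$, $\det A^2\ge(1-t)^N$ and $X'=\beta'M_n$. Since $2-pL=p$,

$$\|B'\|^2\le\beta'^2\Big(\frac\Gamma{tN}\Big)^L\sum_k\sigma_k(M)^{2-pL}=b.\qquad∎$$

**Lemma 6:** *Let $x\in\mathcal O$, and suppose $\beta=\sqrt n\,m(X)\ge0$.*

*(i) If $J(x)=\infty$, then $\beta>0$ and $\|X\|_p^p\le\Gamma\beta^p$.*

*(ii) If $J(x)<\infty$, put $U=K\|B\|^2/(1-\|B\|^2)$. The point $\tilde x$ with $\tilde A_l=\sqrt{1+U/N}\,A_l$ and $\tilde B=\sqrt{K+U}\,B$ is balanced, and its numbers $u_k$ sum to $U$.*

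*(iii) In case (ii), suppose $U>0$. Put $t_0=U/(N+U)$, $b_0=U/(K+U)$ and $s=\sqrt n\,m(\tilde X)$. Then no $t,b\in(0,1)$ satisfy both*

$$\frac b{b_0}\Big(\frac t{t_0}\Big)^L>\Big(\frac{\Gamma s^p}U\Big)^{L+1} \tag{6}$$

*and*

$$j(t,b)<j(t_0,b_0)-L\sum_k\log(1+u_k). \tag{7}$$

**Proof:** (i) The points of Lemma 5 have finite $J$ and do not beat $x$. Letting $t,b\to1$ gives $\Gamma^{L+1}\beta^2\ge N^L$. Rescaling the factors in (1) to equal norms gives

$$(\|X\|_p^p)^{L+1}\le\|B\|^2\prod_l\|A_l\|^2\le N^L.$$

The two inequalities prove the claim.

(ii) We first show that $x$ minimizes $J$ among points of $\mathcal X$ with the same logits. Suppose $x'$ has $X'=X$ and smaller $J$. Adding $\epsilon S_n(P_L')^{-1}$ to $B'$ raises every margin by $\epsilon$. For small $\epsilon>0$, the resulting point lies in $\mathcal X$ and beats $x$, a contradiction.

A reduced point near $x$ can be moved into $\mathcal X$ without changing its logits, by normalizing each $A_l$ and absorbing the factors into $B$. The resulting value of $J$ is

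$$\sum_l\Big(\frac N2\log\frac{\|A_l\|^2}N-\log|\det A_l|\Big)-\frac K2\log\Big(1-\|B\|^2\prod_l\frac{\|A_l\|^2}N\Big).$$

This function is therefore stationary at $x$ along the curves (4). Its differential at $x$ is

$$\sum_l\Big(\frac{N+U}{2N}\,\mathrm d\|A_l\|^2-\mathrm d\log|\det A_l|\Big)+\frac{K+U}2\,\mathrm d\|B\|^2.$$

This is also the differential of $\Psi(\tilde x)$ with $U$ held fixed, so $\tilde x$ is balanced. Finally, $\sum_ku_k=\|\tilde B\|^2=U$.

(iii) We have $\|B\|^2=b_0$ and $(\det A_l)^2=(1-t_0)^N\prod_k(1+u_k)$. The right side of (7) is thus $2J(x)$. Also,

$$\beta^2=\frac{s^2}{(K+U)(1+U/N)^L}=\frac{b_0(t_0N)^Ls^2}{U^{L+1}},$$

so (6) says that $\beta'>\beta$. If both conditions held, the point of Lemma 5 would beat $x$. ∎

The events in Theorems 2 and 3 are covered by the compact sets

$$\mathcal A_l(\kappa,F)=\big\{x\in\mathcal X:\ \langle X,S_n\rangle\ge\kappa\|X\|\|S_n\|,\ \ (N-K)\|P_l\Pi_B\|^2\ge F(K-1)\|P_l\Pi_W\|^2\big\}.$$

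By Lemma 4, it suffices to show that the relevant sets are disjoint from $\mathcal O$.

### A.4 Proof of Theorem 2

Suppose $x\in\mathcal O\cap\mathcal A_l(1,F)$. Then $X=\beta S_n/\sqrt n$ with $\beta\ge0$, so $\|X\|_p^p=(K-1)\beta^p$. Since $\Gamma<K-1$, Lemma 6(i) shows that $J(x)<\infty$.

By Lemma 3, the balanced point $\tilde x$ has $u_1=\dots=u_{K-1}=u$ and $u_K=0$ for some $u\ge0$. Hence $U=(K-1)u$ and $s^2=u(1+u)^L$. Put $z=\sqrt{1+u}$. By (5), $F\le z^{2l}$. The assumption on $F$ then gives $z>1$ and

$$(1-1/z)^2>\gamma^{1+1/L}. \tag{8}$$

Choose $b=b_0$ and $t=\mu t_0$, where $\mu=(z-1)/(z+1)$. Condition (6) becomes $\mu u/(1+u)>\gamma^{1+1/L}$, which is exactly (8).

For condition (7), note that $(1-\mu)U=2(K-1)(z-1)$. For $y>0$, the function $N\log(1+y/N)$ is strictly increasing in $N$, and $N>2(K-1)$. Therefore

$$j(t_0,b_0)-j(t,b)=LN\log\Big(1+\frac{(1-\mu)U}N\Big)>2L(K-1)\log z=L\sum_k\log(1+u_k).$$

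Both conditions hold, contradicting Lemma 6(iii).

The compact sets $\mathcal O\cap\mathcal A_l(\kappa,F)$ thus decrease to the empty set as $\kappa\uparrow1$. One of them is empty, and Lemma 4 applies. ∎

### A.5 Proof of Theorem 3

**A competitor of logarithmic rank.** We use the classical Gilbert–Varshamov construction. Let $r=\lceil8\log K\rceil\le9\log K$. By Hoeffding's inequality, at most a fraction $e^{-r/8}\le1/K$ of $\{\pm1\}^r$ has inner product above $r/2$ with a given sign vector. We can therefore greedily choose $K$ sign vectors with pairwise inner products at most $r/2$.

Their Gram matrix, multiplied by $2/r$, has margins at least $1$, rank at most $r$ and trace $2K$. By concavity,

$$\Gamma\le r^{1-p}(2K)^p\le9K\varepsilon_K^{L/(L+1)}.$$

Set $C_L=17L(108(L+2))^{3/2}$ and $\omega=(108(L+2)/\kappa^2)^{1+1/L}\varepsilon_K$. Then

$$\frac{12(L+2)\Gamma}{\kappa^2K}\le\omega^{L/(L+1)},\qquad\omega\le\frac{\kappa^2\delta}{17L}. \tag{9}$$

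Let $x\in\mathcal O$ satisfy $\langle X,S_n\rangle\ge\kappa\|X\|\|S_n\|$. We show that $J(x)<\infty$ and that $F_l<1+\delta$ for all $l$. If $\beta=0$, then $X=0$, and this follows from Lemma 6(i), (ii) and (5). Assume from now on that $\beta>0$.

**Alignment forces many large singular values.** Von Neumann's trace inequality and the alignment condition give

$$\sum_{k<K}\sigma_k(X)\ge(K-1)\beta,\qquad\|X\|^2\le(K-1)\beta^2/\kappa^2. \tag{10}$$

The singular values that are at least $\beta/2$ sum to at least $(K-1)\beta/2$. By Cauchy–Schwarz, there are at least $\kappa^2(K-1)/4\ge\kappa^2K/6$ of them. With (9), this gives

$$\|X\|_p^p\ge\kappa^2K\beta^p/12>\Gamma\beta^p.$$

Hence $J(x)<\infty$ by Lemma 6(i), and $U>0$. By scaling, (10) and the count also hold for $\tilde X$, with $s$ in place of $\beta$.

**The competitor bounds $U$.** Put $U'=Nt_0/(L+1)$, and choose $t=U'/(N+U')$ and $b=U'/(K+U')$. Then

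$$j(t,b)=LN\log(1+U'/N)+K\log(1+U'/K)<(L+1)U'=Nt_0.$$

We also have $\sum_k\log(1+u_k)\le K\log(1+U/K)\le N\log(1+U/N)$. The right side of (7) is therefore at least $N\log(1+U/N)\ge Nt_0$. So (7) holds, and (6) must fail. Now

$$t=\frac{t_0}{L+1+t_0}\ge\frac{t_0}{L+2},\qquad\frac1b=1+(L+1)\Big(\frac KU+\frac KN\Big)\le\frac{L+2}{b_0}.$$

The failure of (6) thus implies

$$U\le(L+2)\Gamma s^p. \tag{11}$$

**Conclusion.** Define $v>0$ by $v(1+v)^L=s^2/4$. At least $\kappa^2K/6$ of the $u_k$ are at least $v$. By (11),

$$\frac{\kappa^2Kv}6\le2(L+2)\Gamma\,v^{1/(L+1)}(1+v)^{L/(L+1)}.$$

By (9), $v/(1+v)\le\omega\le1/(L+1)$. Hence $v\le1/L$ and $s^2\le4\omega(1+1/L)^{L+1}\le16\omega$. Finally, (5), (9) and (10) give

$$F_l-1\le\frac{Ls^2}{\kappa^2}\le\frac{16}{17}\delta.$$

So $\bigcup_l\mathcal A_l(\kappa,1+\delta)$ is disjoint from $\mathcal O$, and Lemma 4 applies. ∎

### A.6 Proof of Lemma 1

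The idea is to group the classes that the leading singular vectors fail to separate, and to count only the confusion inside each group.

**Reduction to class means.** Let $\bar Z=SZ(I_K\otimes1_n)/n$. By convexity, and invariance under adding a constant to a column, $g(Z)\ge g(\bar Z\otimes1_n^T)$. The matrix $\bar Z$ has rank at most $K-1$, and $\sigma_k(\bar Z)\le\sigma_k(Z)/\sqrt n$. Write its singular value decomposition as $\bar Z=\alpha\sum_{k<K}t_k\xi_k\zeta_k^T$, and put

$$R=\frac K{\log K},\qquad\eta=\frac K{e^\alpha+K-1}\in(0,1).$$

Since $h$ is increasing, it suffices to prove that

$$g(\bar Z\otimes1_n^T)\ge\phi(\alpha)+\frac{\eta\alpha}K\sum_{k<K}(1-h(t_k)). \tag{12}$$

**A bound for any grouping.** Partition the classes into groups, and let $q_j$ be the size of the group containing class $j$. The entropy of the group of a uniformly random class is $\mathcal H=\frac1K\sum_j\log(K/q_j)$. Let $\Lambda$ be the orthogonal projection onto the vectors that sum to zero on each group.

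Consider the distribution that puts mass $1-\eta$ on $j$ and spreads mass $\eta$ uniformly over the group of $j$. Its entropy is $f(q_j)$, where

$$f(q)=-\Big(1-\eta+\frac\eta q\Big)\log\Big(1-\eta+\frac\eta q\Big)-\eta\Big(1-\frac1q\Big)\log\frac\eta q.$$

For any probability vector $\pi$, we have $\log\sum_ie^{z_i}\ge\langle\pi,z\rangle-\sum_i\pi_i\log\pi_i$. Apply this to column $j$ with the distribution above, and average over $j$. This gives

$$g(\bar Z\otimes1_n^T)\ge\frac1K\sum_jf(q_j)-\frac\eta K\operatorname{tr}(\Lambda\bar Z).$$

We have $f(1)=0$, and

$$\frac{df}{d\log q}=\eta\Big[1+\frac1q\log\Big(1+\frac{1-\eta}\eta\,q\Big)\Big]$$

is decreasing in $q$. Thus $f$ is concave in $\log q$, and $f(q)\ge f(K)\log q/\log K$ on $[1,K]$. The average of the $f(q_j)$ is therefore at least $f(K)(1-\mathcal H/\log K)$.

Direct calculation gives $f(K)=\phi(\alpha)+\eta\alpha(K-1)/K$. Since $\alpha\ge\log K>1$, we have $\phi(\alpha)\le Ke^{-\alpha}\le2\eta$, and so $f(K)\le3\eta\alpha$. Hence

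$$g(\bar Z\otimes1_n^T)\ge\phi(\alpha)+\frac{\eta\alpha}K\Big[K-1-\sum_{k<K}t_k\|\Lambda\xi_k\|-3R\mathcal H\Big]. \tag{13}$$

**Choosing the grouping.** Call $k$ *large* if $h(t_k)<t_k$. For large $k$ we have $\Delta_k:=R/t_k<1$. Let $a_k(j)$ be $\sqrt K\xi_k(j)/\Delta_k$, rounded toward zero to an integer. Put two classes in the same group when their values of $a_k$ agree for all large $k$.

For large $k$, each entry of $\xi_k$ is within $\Delta_k/\sqrt K$ of the corresponding entry of a vector that is constant on groups. Therefore $t_k\|\Lambda\xi_k\|\le R$.

The average of $|a_k(j)|$ over $j$ is at most $1/\Delta_k$. Comparing with the distribution on $\mathbb Z$ proportional to $e^{-\Delta_k|a|}$ bounds the entropy of $a_k$ by

$$1+\log(1+2/\Delta_k)\le1+\log(3t_k/R).$$

By subadditivity, $\mathcal H$ is at most the sum of these entropies over large $k$. With $y=t_k/R>1$, the total amount subtracted in (13) for a large index is thus at most

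$$R(4+3\log(3y))\le R(8+3\log y)\le\frac8pRy^p=h(t_k).$$

Any other index contributes at most $t_k=h(t_k)$. This proves (12). ∎

### A.7 Proof of Theorem 4

**Reduction to a minimization.** Apply Lemma 2, integrate out the Gaussian matrices $V_l$, and divide each remaining matrix by $\sqrt\theta$. Then $Z=\theta^{(L+1)/2}X$ and $H_l^TH_l=\theta^lP_l^TP_l$. The law of $x$ is proportional to $e^{-(d-N)\mathcal F}d\nu'$, where

$$\mathcal F(x)=\frac{g(Z)}{\lambda\theta}+\Psi(x),\qquad d\nu'=\exp\Big(-\frac{Ng(Z)}{\lambda\theta}-\frac N2\Big(\|B\|^2+\sum_l\|A_l\|^2\Big)\Big)dx.$$

The measure $\nu'$ is finite and has full support. The function $\mathcal F$ is continuous into $[0,\infty]$ and has compact sublevel sets. Neither depends on $d$. The law of $x$ therefore concentrates on the minimizers of $\mathcal F$, which are balanced.

For $s\ge0$, let $w\ge0$ solve $w(1+w)^L=s^2$, and put $\psi(s)=\frac12[(L+1)w-L\log(1+w)]$. Let $s_0^2=u(1+u)^L$, so that $\theta^{(L+1)/2}s_0=\alpha\sqrt n$. At a minimizer, write $s_k=\sigma_k(X)$. Lemmas 1 and 3 and the choice of $\lambda$ give

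$$\mathcal F(x)\ge\frac{\phi(\alpha)}{\lambda\theta}+\psi(s_K)+\sum_{k<K}\big[\psi(s_k)+u(1-h(s_k/s_0))\big]. \tag{14}$$

**A scalar inequality.** We claim that, for all $s\ge0$,

$$\psi(s)+u(1-h(s/s_0))\ge\psi(s_0),\qquad\text{with equality only at }s=s_0. \tag{15}$$

Differentiation gives $\psi'(s)=w/s=\sqrt{w/(1+w)^L}$. Hence $\psi$ is strictly convex on the interval where $(L-1)w\le1$, and this interval contains $s_0$. On it, (15) follows from the tangent bound at $s_0$, because $s_0\psi'(s_0)=u$ and $h(t)\le t$. Taking $s=0$ shows in particular that $\psi(s_0)<u$. For $L=1$ the interval is all of $[0,\infty)$, whatever the value of $u$.

Now suppose $(L-1)w>1$. Then $1+w<Lw$, so $s^p<Lw$ and $\psi(s)\ge w/2>s^p/(2L)$. On the other hand, $s_0^p\ge u^{1/(L+1)}$ and $(K/\log K)^{1-p}=\varepsilon_K^{-L/(L+1)}$. Therefore

$$u\,h(s/s_0)\le4(L+1)\Big(\frac u{\varepsilon_K}\Big)^{L/(L+1)}s^p\le\frac{s^p}{2L}.$$

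The left side of (15) thus exceeds $u>\psi(s_0)$. This proves the claim.

**The minimizers.** By (14) and (15),

$$\min\mathcal F\ge\frac{\phi(\alpha)}{\lambda\theta}+(K-1)\psi(s_0).$$

Equality is attained at $A_l=(I+u\Pi_B)^{1/2}$ and $B=\sqrt{u/n}\,S_n$. Every minimizer therefore has $s_1=\dots=s_{K-1}=s_0$, $s_K=0$ and $g(Z)=\phi(\alpha)$.

It follows that $\|Z\|=\alpha\|S_n\|$, while (2) gives $\langle Z,S_n\rangle\ge\alpha\|S_n\|^2$. Equality in Cauchy–Schwarz forces $Z=\alpha S_n$. By Lemma 3, $Q^{L+1}-Q^L=s_0^2\Pi_B$ with $Q\succeq I$, so $Q=I+u\Pi_B$. Thus $P_l^TP_l=(I+u\Pi_B)^l$ at every minimizer, and the three limits follow by continuity. ∎
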